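# On Semimonotone $Q_0$-Matrices with Unique Solutions off the Two-Dimensional Faces of the Orthant

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $L^{(k)}$ consist of the real $n\times n$ matrices $M$ whose linear complementarity problem has exactly one solution for every $q\ge0$ with at least $\min(k,n)$ positive coordinates. Danao determined the $Q_0$-matrices and the $Q$-matrices in $L^{(1)}$. We determine them in $L^{(3)}$, and in a larger class $W^{(3)}$ that also contains the nonnegative and the symmetric semimonotone matrices. For $M\in W^{(3)}$ we prove that (a) $M\in Q_0$ iff every complementary cone that is not strictly pointed lies in the boundary of the feasible cone, (b) $M\in Q_0$ iff feasibility implies solvability near the $n$ unit vectors, and (c) $M\in Q$ iff the solution for $q=0$ is unique. The same holds for semimonotone matrices with no vanishing almost principal minor. For every $n\ge4$, both (a) and (c) fail in $L^{(4)}$.

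**Keywords.** Linear complementarity problem, $Q_0$-matrices, $Q$-matrices, semimonotone matrices, Pang's conjecture.

## 1. Introduction

Let $M\in R^{n\times n}$ and $q\in R^n$. The linear complementarity problem LCP$(q,M)$ asks for vectors $w,z\in R^n$ with

$$Iw-Mz=q,\tag{1}$$

$$w\ge0,\quad z\ge0,\tag{2}$$

$$w^Tz=0.\tag{3}$$

The optimality conditions of linear and quadratic programs and the equilibrium conditions of bimatrix games can all be written in this way (Cottle, Pang and Stone [3]).

We write $C(q,M)$ for the set of complementary solutions $(w;z)$ of (1)–(3), and $K(M)$ for the set of $q$ with $C(q,M)\neq\emptyset$. The problem is feasible if (1) and (2) can be satisfied. The class $Q_0$ consists of the matrices for which every feasible problem is solvable, and $Q$ of those with $K(M)=R^n$. We write $M\in R_0$ if LCP$(0,M)$ has only the zero solution.

Uniqueness for nonnegative $q$ has consequences for existence at other $q$. Uniqueness for all $q\ge0$ defines the strictly semimonotone matrices $L_*$, which belong to $Q$. Uniqueness for all $q>0$ defines the semimonotone matrices $L_1$, which need not belong to $Q_0$ (Eaves [6]). Danao [4] studied the class $L^*$ defined by uniqueness for all nonzero $q\ge0$. His main theorem states that $L^*\subseteq Q_0$ and $L^*\cap Q=L_*$. He also showed that $K(M)$ is a halfspace for $M\in L^*\setminus L_*$.

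Pang [14] conjectured that $L_1\cap Q\subseteq R_0$. This was disproved by Jeter and Pye [9], and for copositive matrices by Murthy, Parthasarathy and Ravindran [12]. It is true for symmetric matrices (Gowda [8]) and for $n\le3$ (Parthasarathy, Ravindran and Kumar [15]). It is also true under conditions given in [13], which to our knowledge cover the class $L^{(2)}$ defined below but not $L^{(3)}$.

The $Q_0$-matrices have been characterized for $n\le3$ (Fredricksen, Watson and Murty [7]), among matrices with nonnegative principal minors (Aganagić and Cottle [1]), and among nonnegative and symmetric semimonotone matrices (Murthy and Parthasarathy [11]). Doverspike [5] gave a sufficient condition: a semimonotone matrix is in $Q_0$ if each complementary cone that is not strictly pointed lies in the boundary of the cone of feasible $q$. Miri and Effati [10] recently proved that fully semimonotone $Q_0$-matrices satisfy this condition for cones of dimension $n-1$, and deduced Stone's conjecture. None of the classes treated in [1], [7], [10] and [11] contains $L^*$.

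This paper places $L^*$ in a chain

$$L_*=L^{(0)}\subset L^*=L^{(1)}\subset L^{(2)}\subset\cdots\subset L^{(n)}=L_1,$$

where $L^{(k)}$ requires uniqueness only when $q\ge0$ has at least $k$ positive coordinates. Already $L^{(2)}$ is not contained in $Q_0$, so an extension of Danao's theorem must take the form of a criterion. Our main result, Theorem 4.4, shows that Doverspike's condition is *necessary* as well as sufficient throughout $L^{(3)}$, and that Pang's conjecture holds there in every order. It applies to a larger class $W^{(3)}$, in which uniqueness is not required at all, and to semimonotone matrices with no vanishing almost principal minor. It implies Danao's theorem and the two cases of Pang's conjecture proved in [8] and [15].

For a matrix known to be in $L^{(3)}$, the criterion takes at most $n^2+n+2$ linear programs to check. Finally, we show that the number 3 cannot be replaced by 4 in any order $n\ge4$.

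## 2. Further Definitions and Notation

Put $N=\{1,\dots,n\}$ and $\bar J=N\setminus J$ for $J\subseteq N$. Subvectors and principal submatrices are written $x_J$ and $M_{JJ}$. The support of $x$ is $\operatorname{supp}x=\{j\mid x_j\ne0\}$. The $j$th unit vector is $e_j$, and $\mathbf 1$ is a vector of ones. An *almost principal minor* has row set $H\cup\{i\}$ and column set $H\cup\{j\}$, where $i\ne j$ and $i,j\notin H$. The set $H$ may be empty.

Let $\mathrm{Pos}[A]=\{Ax\mid x\ge0\}$. The feasible $q$ form the cone $\mathrm{Pos}[I,-M]$. By Farkas' lemma,

$$\mathrm{Pos}[I,-M]=\{q\mid y^Tq\ge0\text{ for all }y\in Y(M)\},\qquad Y(M)=\{y\ge0\mid y^TM\le0\}.\tag{4}$$

Let $A_J$ have $j$th column $-M_{\cdot j}$ for $j\in J$ and $e_j$ for $j\notin J$. The complementary cone $\mathrm{Pos}[A_J]$ consists of the $q$ that have a complementary solution with $w_J=0$ and $z_{\bar J}=0$. These finitely many closed cones have union $K(M)$. The cone $\mathrm{Pos}[A_J]$ is *strictly pointed* if $A_J\xi=0$ and $\xi\ge0$ force $\xi=0$.

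We use the following standard facts ([3], Chapter 3). The classes $L_1$ and $L_*$ are closed under transposition. A copositive matrix, that is, one with $z^TMz\ge0$ for all $z\ge0$, is semimonotone. A symmetric semimonotone matrix is copositive.

## 3. The $L^{(k)}$- and $W^{(k)}$-Matrices

**Definition 3.1.** $M\in L^{(k)}$ iff LCP$(q,M)$ has only the solution $(q;0)$ whenever $q\ge0$ has at least $\min(k,n)$ positive coordinates.

**Definition 3.2.** Let $k\ge1$. $M\in W^{(k)}$ iff, for every $q\ge0$ with at least $\min(k,n)$ positive coordinates, every $(w;z)\in C(q,M)$ satisfies $w_i>0$ for all $i\in\operatorname{supp}q$.

**Remark 3.1.** Both families increase with $k$. For $k\ge1$ we have $L^{(k)}\subseteq W^{(k)}\subseteq L_1$, with equality when $n\le k$.

The class $W^{(1)}$ contains every nonnegative matrix, since then $w\ge q$. It also contains every symmetric semimonotone matrix. Indeed, if $q\ge0$, then $z^TMz+q^Tz=0$ forces $z^TMz=0$. Thus $z$ minimizes the quadratic form on $R^n_+$, so $Mz\ge0$ and again $w\ge q$. In particular, the zero matrix is in $W^{(1)}$, although it is not in $L^{(k)}$ for any $k<n$.

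In the next two examples, $G_m=mI-\mathbf 1\mathbf 1^T$ has order $m$. It is positive semidefinite, and its null space is spanned by $\mathbf 1$.

**Example 3.1.** For $1\le k\le n$, let $M$ be block diagonal with blocks $G_{n-k+1}$ and the identity of order $k-1$. A vector $q\ge0$ has a solution with $z\neq0$ exactly when its first $n-k+1$ coordinates vanish. Hence $M\in L^{(k)}\setminus L^{(k-1)}$.

**Example 3.2.** For $n\ge2$, let

$$M=\begin{bmatrix}G_{n-1}&\mathbf 1\\0&1\end{bmatrix}.$$

This matrix is copositive, and its quadratic form vanishes on $R^n_+$ only at the multiples of $\mathbf 1-e_n$. Uniqueness therefore holds for all $q\ge0$ off the half-line through $e_n$, so $M\in L^{(2)}$. Every $q$ is feasible, because the last column is positive. For $q=(-1,\dots,-1,1)^T$, a solution would have $w_n>0$, hence $z_n=0$, hence $w_1+\dots+w_{n-1}<0$. Thus $M\notin Q_0$.

**Lemma 3.1.** *Let $M\in L_1$.*

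*(i) For every nonempty $T\subseteq N$ there is a $y$ with $0\ne y\ge0$, $\operatorname{supp}y\subseteq T$ and $(y^TM)_T\ge0$.*

*(ii) Suppose that $z\ge0$ has support $T\neq\emptyset$ and $(Mz)_T\le0$. Then the vector $y$ in (i) satisfies $(y^TM)_T=0$, and $y_i=0$ whenever $(Mz)_i<0$.*

**Proof:** (i) Otherwise Ville's theorem of the alternative gives $z_T>0$ with $M_{TT}z_T<0$. Put $z_{\bar T}=0$ and $q_T=-M_{TT}z_T$, and take $q_{\bar T}$ large. Then $q>0$ has a solution with $z\ne0$, which is impossible.

(ii) We have

$$\sum_{j\in T}(y^TM)_jz_j=y^TMz=\sum_{i\in T}y_i(Mz)_i.$$

The terms on the left are nonnegative and those on the right are nonpositive. Hence all of them vanish. □

**Theorem 3.1.** *Let $1\le k<n$. Then $M\in L^{(k)}$ iff $M\in L_1$ and every principal submatrix of order at most $n-k$ is in $L_*$.*

**Proof:** Suppose that $|J|\le n-k$ and $M_{JJ}\notin L_*$. Some $q_J\ge0$ has a solution with $z_J\ne0$. As in [4], extend it by taking $z_{\bar J}=0$ and $q_{\bar J}$ large. This shows that $M\notin L^{(k)}$.

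Conversely, let $M\in L_1$, and suppose that some $q\ge0$ with at least $k$ positive coordinates has a solution with $z\ne0$. On $T=\operatorname{supp}z$ we have $(Mz)_T=-q_T$. Lemma 3.1 gives a nonzero $y\ge0$ whose support $J$ is disjoint from $\operatorname{supp}q$ and satisfies $M_{JJ}^Ty_J=0$. Then $|J|\le n-k$ and $M_{JJ}^T\notin L_*$, so $M_{JJ}\notin L_*$. □

The next theorem extends the halfspace description in [4] to every level of the chain.

**Theorem 3.2.** *If $k\ge1$ and $M\in L^{(k)}$, then $\dim Y(M)\le k$.*

**Proof:** We may assume that $k<n$ and $Y(M)\ne\{0\}$. Choose $y^0\in Y(M)$ whose support $S$ contains the supports of all members of $Y(M)$. By Lemma 3.1(i) applied to $M^T$, there is a nonzero $x\ge0$ with support $T\subseteq S$ and $(Mx)_S\ge0$.

For each $y\in Y(M)$, the number $y^TMx$ is both nonnegative and nonpositive. Hence $(y^TM)_T=0$. Taking $y=y^0$ also gives $(Mx)_S=0$, so $M_{TT}x_T=0$.

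Let $J\subseteq T$ be minimal among the sets for which $M_{JJ}$ has a nonzero null vector $v\ge0$. By minimality $v>0$. Moreover, $v$ spans the null space: otherwise a suitable combination with a second null vector would be nonzero, nonnegative and of smaller support.

Since $M_{JJ}\notin L_*$, Theorem 3.1 gives $|J|\ge n-k+1$. The columns of $M$ indexed by $J$ therefore have rank at least $n-k$, and $Y(M)$ is orthogonal to all of them. □

## 4. The $Q_0$-Matrices in $W^{(3)}$

**Definition 4.1.** A set $J\subseteq N$ is *singular* if there is an $x$ with

$$0\ne x\ge0,\qquad\operatorname{supp}x\subseteq J,\qquad Mx\ge0,\qquad(Mx)_J=0.\tag{5}$$

It is a *boundary set* if there is a $y$ with

$$0\ne y\ge0,\qquad\operatorname{supp}y\subseteq J,\qquad y^TM\le0,\qquad(y^TM)_J=0.\tag{6}$$

The matrix $M$ has *property* (D) if every singular set is a boundary set.

**Remark 4.1.** The set $J$ is singular iff $\mathrm{Pos}[A_J]$ is not strictly pointed, and $M\in R_0$ iff no set is singular. System (6) says that $0\neq y\in Y(M)$ and $y^TA_J=0$. By (4), it is solvable iff $\mathrm{Pos}[A_J]$ lies in the boundary of $\mathrm{Pos}[I,-M]$. Thus (D) is Doverspike's condition.

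We need three known results. The third is the sufficiency of (D), and we include its short proof.

**Theorem 4.1.** (Cottle [2]) *The set $C(q,M)$ is bounded iff all complementary cones that contain $q$ are strictly pointed.*

**Theorem 4.2.** (Lemke; see [3], Section 4.4) *Let $d>0$. Lemke's algorithm with covering vector $d$ and lexicographic pivoting either solves LCP$(q,M)$ or yields $w,z,\tilde w,\tilde z\ge0$, $\tau>0$ and $\tilde\tau\ge0$ such that*

$$\tilde z\ne0,\qquad w=Mz+q+\tau d,\qquad\tilde w=M\tilde z+\tilde\tau d,\qquad(w+\tilde w)^T(z+\tilde z)=0.$$

**Theorem 4.3.** (Doverspike [5]; Pang [14] for the last statement) *If $M\in L_1$ has property* (D), *then Lemke's algorithm with any $d>0$ solves every feasible LCP$(q,M)$. Moreover, $L_1\cap R_0\subseteq Q$.*

**Proof:** Suppose the second alternative of Theorem 4.2 occurs. Since $(\tilde w;\tilde z)\in C(\tilde\tau d,M)$ and $\tilde z\ne0$, semimonotonicity gives $\tilde\tau=0$. Put $J=\operatorname{supp}(z+\tilde z)$. Then $\tilde z$ solves (5), and $q+\tau d\in\mathrm{Pos}[A_J]$. If $M\in R_0$, this is impossible. If (D) holds, a solution $y$ of (6) gives $y^Tq=-\tau y^Td<0$, so $q$ is infeasible by (4). □

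For the converse we use only a local form of the $Q_0$-property.

**Definition 4.2.** $M$ is *locally $Q_0$* if each $e_l$ has an open neighborhood $V_l$ with $V_l\cap\mathrm{Pos}[I,-M]\subseteq K(M)$.

**Definition 4.3.** A set $J\subseteq N$ is *separated* if $w_{\bar J}>0$ whenever $q\ge0$, $\operatorname{supp}q=\bar J$ and $(w;z)\in C(q,M)$. The set $N$ is vacuously separated.

The limiting argument in the next lemma is of the kind used in [11] and [13] to pass solvability to principal submatrices.

**Lemma 4.1.** *Let $M$ be locally $Q_0$ and let $J$ be separated. If $y\ge0$, $\operatorname{supp}y\subseteq J$ and $(y^TM)_J=0$, then $y^TM\le0$.*

**Proof:** Suppose that $(y^TM)_l>0$. Then $l\notin J$, so we can choose $q^0\in V_l$ with $q^0\ge0$ and $\operatorname{supp}q^0=\bar J$. For $\varepsilon>0$, the vector $q^\varepsilon=q^0-\varepsilon M_{\cdot l}$ is feasible and $y^Tq^\varepsilon<0$. For small $\varepsilon$ it lies in $V_l$, hence in $K(M)$. Some cone $\mathrm{Pos}[A_H]$ contains $q^\varepsilon$ along a sequence $\varepsilon\to0$, and therefore contains $q^0$.

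If $H\subseteq J$, then $y^TA_H\ge0$, contrary to $y^Tq^\varepsilon<0$. So there is an $i\in H\setminus J$. But then LCP$(q^0,M)$ has a solution with $w_i=0$, although $J$ is separated. □

**Lemma 4.2.** *Let $M\in L_1$ be locally $Q_0$, and let $x$ solve (5) for $J$. If $S=\operatorname{supp}x$ is separated, then $J$ is a boundary set.*

**Proof:** The vector $x$ solves (5) for every set between $S$ and $J$, so we can use induction on $|J\setminus S|$. If $J=S$, Lemma 3.1 gives a nonzero $y\ge0$ supported in $S$ with $(y^TM)_S=0$. By Lemma 4.1, $y$ solves (6).

Let $J\ne S$. For each $j\in J\setminus S$, the induction hypothesis gives a solution $y^j$ of (6) for $J\setminus\{j\}$. Put $c_j=-((y^j)^TM)_j\ge0$. If some $c_j=0$, then $y^j$ solves (6) for $J$. Assume therefore that all $c_j>0$.

We first show that $J$ is separated. Let $q\ge0$ have support $\bar J$, and let $(w;z)\in C(q,M)$. For $j\in J\setminus S$ we have $(y^j)^Tq=0$, so

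$$0\le(y^j)^Tw=(y^j)^TMz\le-c_jz_j.$$

Hence $z_{J\setminus S}=0$. With $p=\sum_{j\in J\setminus S}e_j$, it follows that $(w+p;z)\in C(q+p,M)$. The support of $q+p$ is $\bar S$, and $S$ is separated. Thus $w_{\bar J}>0$, as claimed.

By Lemma 3.1(i), there is a nonzero $u\ge0$ supported in $J$ with $(u^TM)_J\ge0$. Since $(Mx)_J=0$, we have $u^TMx=0$, and so $(u^TM)_S=0$. The vector

$$y=u+\sum_{j\in J\setminus S}\frac{(u^TM)_j}{c_j}\,y^j$$

is nonzero, nonnegative and supported in $J$, and it satisfies $(y^TM)_J=0$. By Lemma 4.1, it solves (6). □

It remains to examine the supports of solutions of LCP$(0,M)$. The hypothesis $M\in W^{(3)}$ enters through the following observation.

**Lemma 4.3.** *Let $M\in W^{(3)}$, $q\ge0$ and $(w;z)\in C(q,M)$. If $w_i=0<q_i$ for some $i$, then at most two indices $j$ satisfy $q_j>0$ or $z_j=0$.*

**Proof:** Add 1 to $q_j$ and to $w_j$ for each $j$ with $q_j=z_j=0$. We still have a complementary solution with $w_i=0<q_i$. The new $q$ is positive at all the indices in question, so there are at most two of them by Definition 3.2. □

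**Lemma 4.4.** *Let $M\in W^{(3)}$, and let $(Mx;x)\in C(0,M)$ with $S=\operatorname{supp}x\ne\emptyset$.*

*(i) If $|S|\ne n-1$, then $S$ is separated.*

*(ii) If $M$ is locally $Q_0$, then $S$ is a boundary set.*

**Proof:** Suppose that $S$ is not separated. Then there are $q\ge0$ with support $\bar S$, a solution $(w;z)\in C(q,M)$, and an $i\notin S$ with $w_i=0$.

Put $s=\min_{j\in S}z_j/x_j\ge0$. Then $0\le z-sx\le z$, and

$$(w;\,z-sx)\in C(q+sMx,\,M).$$

Since $Mx\ge0$ and $(Mx)_S=0$, the vector $q+sMx$ is nonnegative and still has support $\bar S$. We may therefore assume that $z_l=0$ for some $l\in S$. Lemma 4.3 now gives $|\bar S\cup\{l\}|\le2$, so $\bar S=\{i\}$. This proves (i).

We turn to (ii). If $S$ is separated, Lemma 4.2 applies. Otherwise we are in the situation just reached, with $q=\lambda e_i$ and $\lambda>0$. By Lemma 4.3, $z_j>0$ for all $j\notin\{i,l\}$, so $w_j=0$ for these $j$. Hence

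$$Mz=w_le_l-\lambda e_i.\tag{7}$$

In particular, $z\ne0$.

*Case 1: $z_i>0$.* The support of $z$ is $T=N\setminus\{l\}$. By (7) and Lemma 3.1, there is a nonzero $y\ge0$ with $\operatorname{supp}y\subseteq T\setminus\{i\}\subseteq S$ and $(y^TM)_T=0$. Since $(Mx)_S=0$,

$$0=y^TMx=(y^TM)_l\,x_l.$$

As $x_l>0$, we obtain $y^TM=0$. Thus $y$ solves (6) for $S$.

*Case 2: $z_i=0$.* The support of $z$ is $S\setminus\{l\}$. Let $t>0$ be the minimum of $x_j/z_j$ over this set, attained at $j=m$, and put $x'=x-tz$. Then $x'\ge0$, $x'_l>0$ and $x'_i=x'_m=0$.

The vector $w'=Mx+t\lambda e_i$ is nonnegative and is supported on $\{i\}$. By (7),

$$(w';x')\in C(t\,w_le_l,\,M).$$

If $w_l>0$, this contradicts Lemma 4.3, because $w'_l=0$ and the indices $l,i,m$ are distinct. Hence $w_l=0$, and $x'$ solves (5) for $S$. Its support has at most $n-2$ elements, so it is separated by (i). Lemma 4.2, applied to $x'$, shows that $S$ is a boundary set. □

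**Lemma 4.5.** *Let $M\in L_1$ have no vanishing almost principal minor, and let $(Mx;x)\in C(0,M)$ with $S=\operatorname{supp}x\ne\emptyset$. Then $S$ is separated.*

**Proof:** A nonzero left null vector of a principal submatrix $M_{TT}$ has no zero coordinate. Indeed, if it vanished at $j\in T$, then for any $i\in T\setminus\{j\}$ the minor with rows $T\setminus\{j\}$ and columns $T\setminus\{i\}$ would vanish. It follows that every principal submatrix has nullity at most one.

Let $q\ge0$ have support $\bar S$, and let $(w;z)\in C(q,M)$. If $z=0$, then $w=q$. Otherwise put $T=\operatorname{supp}z$. Lemma 3.1 gives a nonzero left null vector of $M_{TT}$ that vanishes on $T\setminus S$. Hence $T\subseteq S$.

Lemma 3.1, applied to $x$, gives $v\ge0$ with $(v^TM)_S=0$ and support contained in $S$. By the first paragraph, its support equals $S$. Now $v^Tw=v^TMz+v^Tq=0$, so $w_S=0$. Thus $M_{SS}z_S=0$, and $z=tx$ for some $t>0$. Therefore $w=q+tMx\ge q$. □

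**Theorem 4.4.** *Suppose that $M\in W^{(3)}$ (in particular, $M$ may be any matrix in $L^{(3)}$), or that $M\in L_1$ has no vanishing almost principal minor.*

*(i) The following statements are equivalent.*

- *(a) $M\in Q_0$.*
- *(b) $M$ is locally $Q_0$.*
- *(c) $M$ has property* (D).
- *(d) $C(q,M)$ is nonempty and bounded for every $q$ in the interior of $\mathrm{Pos}[I,-M]$.*
- *(e) For every $d>0$, Lemke's algorithm with lexicographic pivoting solves every feasible LCP$(q,M)$.*

*(ii) $M\in Q$ iff $M\in R_0$.*

**Proof:** (i) The implications (e) ⇒ (a) ⇒ (b) are immediate, and (c) ⇒ (e) is Theorem 4.3.

Assume (b). Let $x$ solve (5) for $J$, and put $S=\operatorname{supp}x$. If $S$ is separated, then $J$ is a boundary set by Lemma 4.2. By Lemmas 4.4(i) and 4.5, the only other possibility is that $M\in W^{(3)}$ and $S=N\setminus\{i\}$ for some $i$. In that case $S$ is a boundary set by Lemma 4.4(ii), and only $J=N$ remains to be treated.

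So let $Mx=0$. A solution $y$ of (6) for $S$ satisfies $y^TM=-c\,e_i^T$ with $c\ge0$. If $c=0$, then $y$ solves (6) for $N$. If $c>0$, use Lemma 3.1(i) to choose a nonzero $u\ge0$ with $u^TM\ge0$. From $u^TMx=0$ we get $u^TM=c'e_i^T$ with $c'\ge0$. Then $u+(c'/c)y$ solves (6) for $N$. This proves (b) ⇒ (c).

Assume (c). An interior point $q$ of $\mathrm{Pos}[I,-M]$ lies only in strictly pointed complementary cones, by Remark 4.1. Theorems 4.1 and 4.3 then give (d). Finally, (d) ⇒ (a), because $K(M)$ is closed and $\mathrm{Pos}[I,-M]$ is the closure of its interior.

(ii) If $M\in Q$, then $Y(M)=\{0\}$ by (4), so there are no boundary sets. By (i) there are no singular sets, which means that $M\in R_0$. The converse is part of Theorem 4.3. □

**Corollary 4.1.** *Let $M\in L^{(3)}$.*

*(i) Whether $M\in Q_0$, and whether $M\in Q$, can be decided by at most $n^2+n+2$ linear feasibility problems.*

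*(ii) If $M\in Q_0$, then $K(M)$ is $R^n$, a halfspace, an intersection of two halfspaces, or the direct sum of a subspace of dimension $n-3$ and a cone over a polygon.*

**Proof:** (i) If $x$ solves (5) and has support $S$, then $M_{SS}\notin L_*$. By Theorem 3.1, every singular set therefore has at least $n-2$ elements; for $n\le3$ this is trivial. There are at most $1+n+\binom n2$ such sets. For each one, test (5) and (6) under the normalizations $\mathbf 1^Tx=1$ and $\mathbf 1^Ty=1$.

(ii) By (4), $K(M)$ is the dual of the pointed polyhedral cone $Y(M)$. By Theorem 3.2, this cone has dimension 0, 1, 2 or 3. □

**Corollary 4.2.** *$L_*$ is the largest class of $Q$-matrices in $W^{(1)}$.*

**Proof:** We have $L_*\subseteq W^{(1)}\cap Q$. Conversely, let $M\in W^{(1)}\cap Q$, $q\ge0$ and $(w;z)\in C(q,M)$. Put $p=\max(-Mz,0)$, taken coordinatewise. Then $0\le Mz+p\le w$, so $(Mz+p;z)\in C(p,M)$. Since $Mz+p$ vanishes on $\operatorname{supp}p$, Definition 3.2 forces $p=0$. Theorem 4.4(ii) then gives $z=0$. □

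**Remark 4.2.** Danao's theorem is the case $M\in L^*$. A solution $x$ of (5) is then positive, since $x_i=0$ would give a second solution for $q=e_i$. Hence only $N$ can be singular, and in that event Lemma 3.1(ii) makes it a boundary set. So $M\in Q_0$. If $M\notin L_*$, then $M\notin Q$ by Corollary 4.2, and $K(M)$ is a halfspace by Theorem 3.2.

**Example 4.1.** For real $c$, let

$$M=\begin{bmatrix}0&-1&0\\0&1&c\\1&0&1\end{bmatrix}.$$

For $q>0$, rows 3, 2 and 1 force in turn $z_3=0$, $z_2=0$ and $z_1=0$. Thus $M\in L_1=L^{(3)}$. The solutions of LCP$(0,M)$ have $z$ a multiple of $e_1$, so the singular sets are $\{1\}$ and $\{1,2\}$.

The first is a boundary set, with $y=e_1$. For the second, $y$ must be a positive multiple of $(1,1,0)^T$, and $(1,1,0)M=(0,0,c)$. Hence $M\in Q_0$ iff $c\le0$. In particular, it is not enough to check (D) on the supports of the solutions of LCP$(0,M)$.

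## 5. The $L^{(4)}$-Matrices

We show that Theorem 4.4 does not extend to the next member of the chain. The $4\times4$ block below and the argument with two equal rows follow Murthy, Parthasarathy and Ravindran [12]. The additional terms keep the matrix in $L^{(4)}$ as the order grows.

**Theorem 5.1.** *For every $n\ge4$ there is a copositive matrix $M\in L^{(4)}\cap Q$ of order $n$ that is not in $R_0$. It satisfies (a), but neither (c) nor (d), of Theorem 4.4(i).*

**Proof:** Put $g_l=e_l-e_1-e_2$ for $5\le l\le n$, and let

$$B=\begin{bmatrix}0&0&1&1\\0&0&1&1\\-1&1&1&1\\1&-1&1&1\end{bmatrix},\qquad M=\begin{bmatrix}B&0\\0&0\end{bmatrix}+\sum_{l=5}^ng_lg_l^T.$$

Then

$$z^TMz=2z_1z_4+2z_2z_3+(z_3+z_4)^2+\sum_{l=5}^n(z_l-z_1-z_2)^2.$$

Thus $M$ is copositive. A vector $z\ge0$ satisfies $z^TMz=0$ iff

$$z_3=z_4=0,\qquad z_l=z_1+z_2\quad(5\le l\le n).\tag{8}$$

For such a vector,

$$Mz=(z_2-z_1)(e_3-e_4).\tag{9}$$

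A nonzero $z\ge0$ satisfying (8) has at most three zero coordinates. Every solution for $q\ge0$ satisfies $z^TMz=q^Tz=0$, so $M\in L^{(4)}$. Taking $z_1=z_2=1$ in (8) and (9) shows that $M\notin R_0$.

Delete row and column 2 from $M$. The resulting matrix is copositive. A solution of its homogeneous problem, extended by $z_2=0$, satisfies (8) and $0\le(Mz)_3=-z_1$. Hence $z=0$. This submatrix is therefore in $L_1\cap R_0\subseteq Q$. The same holds when row and column 1 are deleted, since then $0\le(Mz)_4=-z_2$.

Now let $q\in R^n$. If $q_1\le q_2$, solve the subproblem without index 2 and put $z_2=0$. The first two rows of $M$ are equal, so $w_2=w_1+q_2-q_1\ge0$, and we have a complementary solution. If $q_2<q_1$, use the subproblem without index 1. Thus $M\in Q$.

Since $Y(M)=\{0\}$ and $M\notin R_0$, property (D) fails. Statement (d) fails at $q=0$. □
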